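# Polynomial-time localization of random fluorophores up to one per three pixels, for a sampled Gaussian PSF and small noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** High-density single-molecule localization is often posed as a non-negative $\ell_2-\ell_0$ problem, for which the usual algorithms are only known to reach critical points. A fluorophore has three unknowns, so an $M\times M$ image determines at most $M^2/3$ generic fluorophores. Polynomial-time subspace methods stop at about $M^2/4$. We show that the first limit can be approached in polynomial time.

The point spread function is a Gaussian of any fixed width, sampled at the pixel centers. The fluorophores form any subset of a Poisson process of fixed density below $1/3$ per pixel, avoid a border of polylogarithmic width, and have intensities in $[1/M,M]$. The noise is bounded by $\varepsilon\le\exp(-(\log M)^{33})$. For large $M$, with probability at least $1-M^{-2}$, a sequence of convex problems that sweeps the image row by row finds every fluorophore, with error at most $\varepsilon\exp((\log M)^{19})$. For noise-free data and generic fluorophores, it computes the global minimizer of the grid-less constrained $\ell_2-\ell_0$ problem to any accuracy.

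## 1. Introduction

Single-molecule localization microscopy (SMLM) passes the diffraction limit by activating a random subset of the fluorophores in each frame and estimating their positions. Dense frames shorten the acquisition. However, their diffraction spots overlap, and all the positions must then be estimated together.

Bechensteen, Blanc-Féraud and Aubert [1] treat this task as a non-negative least-squares problem with an $\ell_0$ term. They give an exact biconvex reformulation and minimize it by alternation. Their algorithm converges to a critical point, and they suspect that it misses the global minimum on dense data. They also observe that a finer grid can make the result worse.

This raises a basic question: up to which density can localization be done efficiently? We answer it for a sampled Gaussian point spread function (PSF), random positions and small noise. Asymptotically, the computational limit equals the limit given by counting unknowns.

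## 2. Direct and inverse problem

### 2.1. The image formation model

The pixel is the unit of length, and $z=(x,y)$ is a point of the plane. The PSF is
$$g(z)=e^{-\beta|z|^2/2},\qquad \beta=\sigma^{-2}.$$
The fluorophores form a measure $\mu=\sum_{j=1}^k a_j\delta_{z_j}$, and we observe
$$d=A\mu+\eta,\qquad (A\mu)_p=\int g(z-p)\,d\mu(z),\qquad p\in\{0,\dots,M-1\}^2. \tag{1}$$
The fluorophores lie in the square
$$Q=[w,M-1-w]^2,\qquad w=\lceil(\log M)^{17}\rceil .$$

This model differs from that of [1] in two ways. The positions are continuous, which corresponds to an infinitely refined grid. The PSF is sampled at each pixel rather than summed over it, as in [4,5,7]. Our proof uses this form of the sampling.

### 2.2. Formulation of the inverse problem

Without a grid, the constrained problem of [1] reads
$$\min_{\mu'\ge0}\ \tfrac12\|A\mu'-d\|_2^2\quad\text{s.t.}\quad\|\mu'\|_0\le k, \tag{2}$$
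where $\|\mu'\|_0$ is the number of atoms. We want to recover $k$, all the positions and all the intensities.

### 2.3. State of the art

**Non-convex methods.** Sparse least squares is NP-hard for general matrices [2]. Exact relaxations [3] and the biconvex reformulation [1] preserve the global minimizers, but do not guarantee that one is found.

**Convex methods.** In one dimension, positive sources can be recovered without separation [4]. In the plane, the separation-free guarantee of [5] uses on the order of $k^2$ samples. The results of [6,7] allow $k$ to be proportional to the number of samples, under regularity or separation conditions on the positions.

**Subspace methods.** After rescaling, the data (1) are sums of $k$ bivariate real exponentials. Matrix pencil methods [8] and their relatives recover about $M^2/4$ generic exponentials [9]; see [10] for recent work under separation. These methods need a Hankel matrix of rank $k$. Its row and column indices lie in rectangles of sizes $p\times q$ and $(M+1-p)\times(M+1-q)$, so its rank is at most $(M+1)^2/4$. We know of no earlier polynomial-time guarantee for (1) at a fixed density above $1/4$.

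**Identifiability.** Generic uniqueness close to $M^2/3$ belongs to the theory of secant varieties [11–13]. It does not provide an efficient algorithm.

**Contribution:** We give a stable polynomial-time algorithm for every density below $1/3$, under the assumptions of Theorem 1. Section 3 explains the mechanism, Section 4 gives the algorithm, and Section 6 contains the theorems and proofs.

Several ingredients come from earlier work. The alternation between a convex step and a support update is in the spirit of [1]. A decoding front that starts from a boundary is the principle of spatial coupling [14,15], where the sensing matrix is designed for that purpose. Lemma 2 is an instance of Draisma's tropical argument [12,13]. Giving up some density to gain Gaussian decay is familiar from interpolation in Fock spaces [16], and non-negative certificates are used in [4–6].

**Notations:**

- $\ell=\lceil\log M\rceil$, and $R=\ell^{16}$, $r=\ell^{15}$, $D=\ell^{10}$, $T=\ell^4$.
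- $\omega=e^{-\beta r}$, $\zeta=\omega^{T/8}$, $F=\exp(-\ell^{31})$, and $b(n)=\max(\omega^n,F)$.
- A *test function* is a finite sum $q=\sum_{p\in\mathbb Z^2}c_p\,g(\cdot-p)$. Its *centers* are the $p$ with $c_p\neq0$, and $\|q\|_*=\sum_p|c_p|$.
- $[q](z)$ is the largest absolute value at $z$ of $q$ and its partial derivatives of order at most two.
- The *jet* of a function at a point is its value together with its gradient.

## 3. Localization along a moving front

For $n\in\mathbb Z^2$ and $z_0\in\mathbb R^2$, completing the square gives
$$g(z-p)\,e^{\beta n\cdot(z-z_0)}=e^{\beta n\cdot(p-z_0)+\beta|n|^2/2}\,g(z-p-n). \tag{3}$$
A test function therefore remains a test function when it is multiplied by a steep exponential, and its zeros do not move.

Suppose that each fluorophore above the line $y=h$ has been enclosed in a tiny box. Up to a quadratic error, a measure on such a box has three linear parameters: its mass and its first moments. Below density $1/3$, these parameters can be isolated by localized test functions.

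Multiplying these functions by $e^{2\beta ry}$ makes them almost blind to the unexplored region $y\le h$, so the boxes can be shrunk. A second family of tilted test functions sees only a thin layer of the unexplored region. That layer contains few fluorophores, and positivity is enough to locate them. The line can then move down by one row.

## 4. A localization algorithm

Let $\Omega$ be a finite union of closed rectangles. A measure $\mu'$ with finitely many atoms is *feasible on $\Omega$* if
$$\mu'\ge0,\qquad \operatorname{supp}\mu'\subset\Omega,\qquad \mu'(\Omega)\le M^3,\qquad \|A\mu'-d\|_\infty\le4\varepsilon. \tag{4}$$
These constraints are convex, and any feasible measure may be used below. Boxes are closed squares parallel to the axes.

**Algorithm 1: Row-by-row localization**

**Input:** the image $d$ and a noise bound $\varepsilon>0$.

**Initialization:** an empty list of boxes.

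**Sweep:** for $h=M,M-1,\dots,1$:

1. Let $U_h=Q\cap\{y\le h\}$. Compute $\mu'$ feasible on the union of $U_h$ and the boxes.
2. For each box, let $n=\lceil y\rceil-h$, where $y$ is the ordinate of its center. If $b(n+1)<6\zeta$, replace it by the box of side $b(n+1)$ centered at the barycenter of $\mu'$ on it.
3. Let $S=Q\cap\{h-1<y\le h\}$. Call an atom $z\in S$ of $\mu'$ *heavy* if $\mu'\{z'\in S:|z'-z|_\infty\le2\zeta\}\ge1/(2M)$. Choose a maximal family of heavy atoms with pairwise sup-distances greater than $6\zeta$. Add a box of side $6\zeta$ centered at each.

**Polish:** set $b=F$ and $b_*=\varepsilon\exp(\ell^{19})$. While $b>b_*$:

1. Compute $\mu'$ feasible on the union of the boxes.
2. Set $b\leftarrow\max(b^{3/2},b_*)$. Replace each box by the box of side $b$ centered at the barycenter of $\mu'$ on it.

**Output:** compute one more measure feasible on the union of the boxes, and return its mass and barycenter on each box.

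The algorithm needs neither $k$ nor the density. It solves $M+O(\log\log(1/\varepsilon))$ problems of type (4).

## 5. Conclusion

For a sampled Gaussian PSF, random positions and small noise, localization takes polynomial time at every density below $1/3$. Above $1/3$, even noise-free data do not determine generic fluorophores.

The result is asymptotic. The exponents are not optimized, the required image size is far beyond that of a camera, and we make no claim about practical performance. To count all the fluorophores, the noise must decrease with $M$, because the closest pair is typically at distance of order $1/M$. We do not know whether inverse-polynomial noise suffices. Pixel integration and other PSFs also remain open.

## 6. Mathematical justification of the algorithm

**Theorem 1 (Recovery).** *Fix $\sigma>0$ and $0<\rho<1/3$, and let $X$ be a Poisson process of intensity $\rho$ in the plane. For $M\ge M_0(\sigma,\rho)$, the following holds with probability at least $1-M^{-2}$.*

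*Let $\mu=\sum_{j=1}^ka_j\delta_{z_j}$ be any measure with distinct $z_j\in X\cap Q$ and $1/M\le a_j\le M$. Let $0<\varepsilon\le\exp(-(\log M)^{33})$, and let $d$ be any image with $\|d-A\mu\|_\infty\le\varepsilon$. Then Algorithm 1 returns exactly $k$ pairs $(\hat a_j,\hat z_j)$, which can be numbered so that*
$$|\hat a_j-a_j|+|\hat z_j-z_j|\le\varepsilon\exp((\log M)^{19})\qquad(1\le j\le k).$$
*For rational $\beta$ and rational input, it runs in time polynomial in $M$, $\log(1/\varepsilon)$ and the input length.*

By thinning, this covers every inhomogeneous Poisson process on $Q$ with intensity at most $\rho$. The next theorem is of a classical type [11], and we include its short proof.

**Theorem 2 (Global minimum and sharpness).** *For Lebesgue-almost every choice of $k$ positions and $k$ positive intensities:*

1. *If $k\le(M-2)^2/3$ and $d=A\mu$, then $\mu$ is the unique global minimizer of (2).*
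2. *If $k>M^2/3$, a continuum of positive measures with $k$ atoms has the image $A\mu$.*

The event constructed for Theorem 1 ensures $k\le(M-2)^2/3$. Thus, for noise-free data and generic fluorophores, Algorithm 1 computes the global minimizer of (2) to any accuracy.

We first prove the lemmas, then the theorems. Throughout, $M$ is large, and the positive constants $C,c$ depend only on $\sigma$ and $\rho$. The symbol $\Gamma$ stands for $\exp(C\ell^{18})$, where $C$ may change from line to line. It absorbs powers of $M$ and factors $e^{CR}$. For every fixed $c>0$,
$$\Gamma\zeta^c\to0,\qquad \Gamma e^{Cr^2}F^c\to0 .$$

### 6.1. Test functions that isolate one fluorophore

**Lemma 1.** *There is an absolute constant $C$ with the following properties, for $V>0$ and $0<p\le1/2$.*

1. *Let $f$ be entire on $\mathbb C$, with $|f|\le1$ on $|\tau|\le12$ and $|f(\tau_0)|\ge e^{-V}$ for some $|\tau_0|\le1$. Then $|f|\ge p^{CV}$ on $[-1,1]$, outside a set of length at most $p$.*
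2. *Let $\mathcal C\subset\mathbb R^n$ be a cube and $f$ be entire on $\mathbb C^n$. Suppose $|f(u+\tau(v-u))|\le1$ for $u,v\in\mathcal C$ and $|\tau|\le12$, and $|f(u_0)|\ge e^{-V}$ for some $u_0\in\mathcal C$. Then $|f|\ge(p/n)^{CV}$ on $\mathcal C$, outside a set of relative volume at most $p$.*

*Proof.* Part 1 is Cartan's minimum modulus estimate [17, Lecture 11]. For part 2 we restrict to rays, as in [18]. A uniform point of $\mathcal C$ can be written $u_0+\tau(v-u_0)$, where $v\in\partial\mathcal C$ and $\tau\in[0,1]$ are independent. The density of $\tau$ is $n\tau^{n-1}\le n$. Apply part 1 on each ray, with $p/n$ in place of $p$. □

Let $P_0=\{(0,0),(1,0),(0,1)\}$ and $\Lambda=\{n\in\mathbb Z^2:n_1\equiv n_2 \bmod 3\}$. The sets $P_0+n$, $n\in\Lambda$, partition $\mathbb Z^2$. We call them *triples*, and call $n$ the *anchor*.

**Lemma 2.** *Let $P_1,\dots,P_m$ be distinct triples, and let $\alpha_j$ be the sum of the elements of $P_j$. Form the $3m\times3m$ matrix whose column $n\in\bigcup_jP_j$ has the entries $(1,n_1,n_2)\,e^{\beta n\cdot u_j}$ in its $j$-th group of three rows. In its determinant $\mathcal D(u_1,\dots,u_m)$, the coefficient of $\exp(\beta\sum_j\alpha_j\cdot u_j)$ is $\pm1$.*

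*Proof.* Expand along the groups of rows. The contributions to this coefficient come from the ordered partitions $(P'_j)$ of the columns into three-element sets with sums $\alpha_j$. The partition $(P_j)$ contributes $\pm1$. We show that there is no other.

The form $N(n)=n_1^2+n_1n_2+n_2^2$ is at least $1$ on non-zero integer vectors, and
$$3\sum_{n\in P'_j}N(n)=N(\alpha_j)+\sum_{\{n,n'\}\subset P'_j}N(n-n').$$
Hence the sum over $j$ of the last term is the same for all these partitions. It equals $3m$ for $(P_j)$. So every pair in every $P'_j$ satisfies $N(n-n')=1$, and $P_j'$ is a translate of $P_0$ or of $-P_0$.

These two types have sums $(1,1)$ and $(-1,-1)$ modulo $3$, and the sum then determines the translation. Thus $P'_j=P_j$. □

Fix $\rho'$, $\theta\in(0,1)$ and $\nu\in(0,1)$ such that
$$\rho<\rho',\qquad 3\rho'(1+\nu)^2<\theta^2 .$$
Divide the plane into tiles with integer vertices and side $G=\lceil C_0\sqrt\ell\,\rceil$. Consider two events.

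- **(E1)** Every tile meeting $[-M,2M]^2$ contains at most $\rho'G^2$ points of $X$.
- **(E2)** The ordinates of the points of $X\cap[0,M]^2$ are at distance at least $M^{-6}$ from each other and from the integers.

For $C_0$ large, the Poisson tail bound shows that (E1) fails with probability at most $M^{-7}$. Counting the expected number of offending pairs and points shows that (E2) fails with probability at most $M^{-3}$. Under (E1), we have $k\le\rho'(M+2G)^2\le(M-2)^2/3$, so $\mu$ has mass at most $M^3$.

**Lemma 3.** *There is $\kappa=\kappa(\sigma,\rho)>0$ such that, with probability at least $1-M^{-3}$, every $z_i\in X\cap[0,M]^2$ has a test function $q_i$ with these properties:*

- *$q_i(z_i)=1$, and the jet of $q_i$ vanishes at every other point of $X$ within distance $R$ of $z_i$;*
- *its centers are within sup-distance $3R+1$ of $z_i$, and $\|q_i\|_*\le\Gamma$;*
- *$[q_i](z)\le\Gamma e^{-2\kappa|z-z_i|^2}$ for all $z$.*

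*Proof.* Fix $o\in\{0,\dots,M-1\}^2$ and use the coordinate $u=z-o$. For $|n|_\infty\le3R$, put
$$\phi_n(u)=\exp\!\big(-\tfrac{\beta\theta}2\,(u-n/\theta)\cdot(u-n/\theta)\big).$$
The dot product is bilinear, so $\phi_n$ is entire on $\mathbb C^2$.

Condition on the number of points of $X$ in each unit square, and assume (E1). The $m\le CR^2$ points $u_1,\dots,u_m$ in the window $[-2R,2R)^2$ are then independent and uniform in their unit squares. Thus $(u_1,\dots,u_m)$ is uniform in a cube $\mathcal C\subset\mathbb R^{2m}$, whose center we denote by $\bar u$. Let $H$ be the matrix that sends $(c_n)$ to the jets of $\sum_nc_n\phi_n$ at these points. If $m=0$, Step 1 is void.

*Step 1: $H$ has few small singular values.* Each tile contains $\theta^2G^2/3+O(G)\ge\rho'G^2$ points $n/\theta$ with $n\in\Lambda$. We can therefore assign distinct triples $P_j$ to the $u_j$, using only the counts, so that
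$$|\bar u_j-n/\theta|\le C\sqrt\ell\qquad(n\in P_j).$$
Let $\Delta(u_1,\dots,u_m)$ be the minor of $H$ on these $3m$ columns. When the imaginary parts of the coordinates are bounded by a constant, every row has bounded Euclidean norm. Hadamard's inequality then gives $|\Delta|\le e^{Cm}$.

Row operations give
$$\Delta=\beta^{2m}\,\mathcal D\,\prod_{j}\Big(e^{-3\beta\theta\,u_j\cdot u_j/2}\prod_{n\in P_j}e^{-\beta|n|^2/(2\theta)}\Big).$$
The function $v\mapsto\mathcal D(\bar u+iv)$ is a trigonometric polynomial, and its maximum modulus is at least the modulus of each Fourier coefficient. By Lemma 2, some $v\in[-\pi/\beta,\pi/\beta]^{2m}$ satisfies
$$|\Delta(\bar u+iv)|\ge\beta^{2m}\prod_j\prod_{n\in P_j}\phi_n(\bar u_j)\ge e^{-Cm\ell}.$$

Apply Lemma 1(1) to $\tau\mapsto e^{-Cm}\Delta(\bar u+\tau v)$, with $\tau_0=i$ and $p$ a small constant. This gives a real $\tau$ with $\bar u+\tau v\in\mathcal C$ and $|\Delta(\bar u+\tau v)|\ge e^{-Cm\ell}$. Lemma 1(2), with $p=M^{-6}$, now shows that
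$$|\Delta(u_1,\dots,u_m)|\ge e^{-CR^2\ell^2}$$
with conditional probability at least $1-M^{-6}$. Assume this inequality.

By the Cauchy–Binet formula, the product of the $3m$ singular values of $H$ is at least $|\Delta|$. Each of them is at most $CR$. Hence at most $C_1R\ell$ of them are smaller than $e^{-R\ell}$. We call these *small*.

*Step 2: a kernel element located near the origin.* Let $R_0=C_2\sqrt{R\ell}$, with $C_2$ large. Consider coefficient vectors supported on $|n/\theta|_\infty\le R_0$. They form a space of dimension $(4\theta^2+o(1))R_0^2$.

We impose two sets of linear conditions on such a vector $c'$:

- The jets vanish at all $u_j$ with $|u_j|_\infty\le(1+\nu)R_0$. By (E1), these are at most $(12\rho'(1+\nu)^2+o(1))R_0^2$ conditions.
- $Hc'$ is orthogonal to the left singular vectors of the small singular values. These are at most $C_1R\ell$ conditions.

For $C_2$ large there are fewer conditions than dimensions, so there is a solution with $\|c'\|_2=1$.

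The remaining $u_j$ are at distance at least $\nu R_0$ from all the points $n/\theta$ in use. Increasing $C_2$ if necessary, we get
$$\|Hc'\|_2\le CRe^{-cR_0^2}\le e^{-2R\ell}.$$
By the second set of conditions, there is $c''$ with $Hc''=Hc'$ and $\|c''\|_2\le e^{-R\ell}$. Hence $f=\sum_n(c'_n-c''_n)\phi_n$ has zero jet at every $u_j$, and its coefficient vector has norm at most $2$.

By Plancherel's formula, $\|\sum c'_n\phi_n\|_{L^2}\ge c$, because the periodization of the squared Fourier transform of a Gaussian is bounded below. The part of this norm outside $[-2R_0,2R_0]^2$ tends to zero. Also $\sup|\sum c''_n\phi_n|\le Ce^{-R\ell}$. Therefore $|f|\ge c/R_0$ somewhere in $[-2R_0,2R_0]^2$.

We have $|f(u)|\le Ce^{C|\operatorname{Im}u|^2}$ on $\mathbb C^2$. After dividing $f$ by $e^{CR_0^2}$, apply Lemma 1(2) on this square, with $V=CR_0^2$ and $p=M^{-7}$. It gives
$$|f|\ge e^{-CR_0^2\ell}\ge1/\Gamma$$
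on $[0,1]^2$, outside a set of area at most $M^{-6}$.

*Step 3: removing one point.* Call $z\in X\cap(o+[0,1)^2)$ *bad* if no combination of the $\phi_n$, with coefficient norm at most $2$, has zero jets at the other points of the window and modulus at least $1/\Gamma$ at $z-o$. We use the Mecke formula [19]
$$\mathbb E\sum_{z\in X}\Psi(z,X\setminus\{z\})=\rho\int\mathbb E\,\Psi(z,X)\,dz\qquad(\Psi\ge0).$$
With Steps 1 and 2, it bounds the expected number of bad points, over all $o$, by $\rho M^2(M^{-7}+2M^{-6})\le M^{-3}$.

If $z_i$ is not bad, take the corresponding combination $f$. Let $q_i$ be $e^{-\beta(1-\theta)|u|^2/2}f(u)$, divided by its value at $z_i$. The identity
$$e^{-\beta(1-\theta)|u|^2/2}\phi_n(u)=e^{-\beta(1/\theta-1)|n|^2/2}\,g(u-n)$$
shows that $q_i$ is a test function with the stated centers and norm. Since $[f]\le C$ on $\mathbb R^2$, the last property holds with $\kappa=\beta(1-\theta)/8$. □

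### 6.2. One step of the sweep

From now on we assume (E1), (E2) and the conclusion of Lemma 3. Together they hold with probability at least $1-M^{-2}$. The rest of the argument is deterministic.

All test functions below have their centers within sup-distance $4R$ of $Q$, so these centers are pixels. For a feasible $\mu'$, this gives
$$\Big|\int q\,d(\mu'-\mu)\Big|\le5\varepsilon\|q\|_*. \tag{5}$$
The right side is at most $F^2$ whenever $\|q\|_*\le\exp(C\ell^{31})$.

Write $z_j=(x_j,y_j)$, $h_j=y_j-h$ and $n_j=\lceil h_j\rceil$. We will maintain the following property.

**I($h$):** *The list consists of one box $B_j\ni z_j$ for each fluorophore with $y_j>h$. The side of $B_j$ is at most $\min(6\zeta,b(n_j))$.*

By (E2), these boxes are disjoint, and they meet neither $U_h$ nor any horizontal line of integer height. In particular, step 2 of the sweep computes $n_j$ correctly.

For a feasible $\mu'$, put
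$$m_j=\mu'(B_j)-a_j,\qquad v_j=\int_{B_j}(z-z_j)\,d\mu',\qquad e_j=|m_j|+\|v_j\|_1\le3M^3 .$$
If $B_j$ has side $b_j$, Taylor's formula gives
$$\int_{B_j}q\,d(\mu'-\mu)=m_jq(z_j)+v_j\cdot\nabla q(z_j)+O\Big(M^3b_j^2\sup_{B_j}[q]\Big). \tag{6}$$
Under I($h$), we have $b_j^2\le\omega^{2h_j}+F^2$.

**Lemma 4.**

1. *If I($h$) holds and $\mu'$ is feasible on $U_h\cup\bigcup_jB_j$, then $e_i\le\Gamma\omega^{2h_i}+F^{3/2}$ for every box $B_i$.*
2. *If the list consists of one box $B_j\ni z_j$ per fluorophore, each of side at most $b\le F$, and $\mu'$ is feasible on their union, then $e_i\le\Gamma(b^2+\varepsilon)$ for every $i$.*

*Proof.* Take $\gamma=2r$ in part 1 and $\gamma=0$ in part 2. Define
$$q(z)=q_i(z)\,e^{\beta\gamma(y-y_i)}\big(c_0+c_1e^{\beta(x-x_i)}+c_2e^{\beta(y-y_i)}\big).$$
Since $q_i(z_i)=1$ and $|\nabla q_i(z_i)|\le\Gamma$, we can choose $|c_0|,|c_1|,|c_2|\le\Gamma$ so that the jet of $q$ at $z_i$ consists of the signs of $m_i$ and of the components of $v_i$. The linear part of (6) for $j=i$ is then $e_i$. It vanishes for the other $z_j$ within distance $R$ of $z_i$. Moreover,
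$$[q](z)\le\Gamma\exp\big(\beta\gamma(y-y_i)-\kappa|z-z_i|^2\big), \tag{7}$$
and (3) gives $\|q\|_*\le\Gamma e^{C\gamma R}$. The right side of (7) varies by a bounded factor on each box.

In part 1, the left side of (5) is at most $F^2$. The contributions to its integral, other than $e_i$, are bounded as follows.

- On $U_h$ we have $y-y_i\le-h_i$, so the contribution is at most $\Gamma\omega^{2h_i}$.
- The linear terms with $|z_j-z_i|>R$ total at most $\Gamma e^{-\kappa R^2/2}\le F^2$, because $r=o(R)$.
- The remainder in (6) for $B_j$ is at most
$$\Gamma(\omega^{2h_j}+F^2)\,\omega^{2(h_i-h_j)}e^{-\kappa|z_j-z_i|^2}\le\Gamma\omega^{2h_i}+\Gamma F^2e^{Cr^2}.$$

Summing over at most $M^2$ boxes proves part 1.

In part 2 there is no unexplored region, and the same computation gives
$$e_i\le\Gamma(b^2+\varepsilon)+\Gamma e^{-\kappa R^2}\max_je_j .$$
The last term is at most $\frac12\max_je_j$. Taking the maximum over $i$ concludes the proof. □

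**Lemma 5.** *Assume I($h$), and let $\mu'$ be feasible on $U_h\cup\bigcup_jB_j$. Let $S=Q\cap\{h-1<y\le h\}$ and $N_i=\{z:|z-z_i|_\infty\le\zeta\}$. Then*
$$\mu'\Big(S\setminus\bigcup_{z_i\in S}N_i\Big)\le\Gamma\zeta^2,\qquad |\mu'(N_i)-a_i|\le\Gamma\zeta\quad\text{for }z_i\in S.$$

*Proof.* Fix $o=(x_0,h)\in\mathbb Z^2$ such that the cell $[x_0,x_0+1]\times[h-1,h]$ meets $S$. Let $J$ index the fluorophores with $|x_j-x_0|\le D$ and $|y_j-h|\le T$. By (E1), $K=|J|\le C\ell^{14}$, so $2K\le r/2$.

Put $s=e^{\beta(x-x_0)}$ and $t=e^{\beta(y-h)}$, and let $s_j,t_j$ be their values at $z_j$. For $i\in J$, define
$$f_i(z)=g(z-o)\,t^r\prod_{j\in J\setminus\{i\}}(t-t_j)^2,\qquad f_*=\sum_{i\in J}f_i\cdot\big((s-s_i)^2+(t-t_i)^2\big).$$
If $J$ is empty, put $f_*=g(z-o)t^r$. All these functions are non-negative. The function $f_*$ vanishes at every $z_j$ with $j\in J$, and $f_i$ vanishes at all of them except $z_i$.

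Let $q$ be one of these functions. It is $g(z-o)$ times a polynomial of degree at most $2$ in $s$, whose powers of $t$ lie between $r$ and $3r/2$. The absolute values of the coefficients sum to at most $e^{C(KT+D)}\le\Gamma$. By (3), $q$ is a test function with $\|q\|_*\le\Gamma e^{Cr^2}$. Also,
$$[q](z)\le\Gamma e^{-\beta|z-o|^2/4}\max(t^r,t^{3r/2}). \tag{8}$$

We bound the contribution to (5) of each fluorophore $j\notin J$. Such a fluorophore satisfies $|h_j|>T$ or $|x_j-x_0|>D$, and we note that $e^{-\beta D^2/4}\le\omega^T$.

- If $y_j\le h$, then (8) gives $a_jq(z_j)\le\Gamma\omega^T$.
- If $y_j>h$, then (6), (8) and Lemma 4 give
$$\Big|\int_{B_j}q\,d(\mu'-\mu)\Big|\le\Gamma\big(\omega^{2h_j}+F^{3/2}\big)\,\omega^{-3h_j/2}e^{-\beta|z_j-o|^2/4}\le\Gamma\omega^{T/2}+\Gamma F^{3/2}e^{Cr^2}.$$

Both bounds are at most $\Gamma\zeta^4$. Let $\Omega'$ be the union of $U_h$ and the boxes indexed by $J$. Then (5) yields
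$$\Big|\int_{\Omega'}q\,d\mu'-\sum_{j\in J}a_jq(z_j)\Big|\le\Gamma\zeta^4. \tag{9}$$
In particular, $\int_{\Omega'}f_*\,d\mu'\le\Gamma\zeta^4$.

Let $z$ be a point of the cell that lies in $S\setminus\bigcup_{z_i\in S}N_i$. We claim that $f_*(z)\ge\zeta^2/\Gamma$. This is clear if $J$ is empty. Otherwise, choose $i\in J$ with $y_i$ nearest to $y$. By (E2), the other indices satisfy $|t-t_j|\ge cM^{-6}$, so $f_i(z)\ge1/\Gamma$. Again by (E2), $z\notin N_i$, whether or not $z_i\in S$. Hence $(s-s_i)^2+(t-t_i)^2\ge c\zeta^2$, and the claim follows. Since $f_*\ge0$, summing over the cells proves the first inequality.

For the second, let $z_i\in S$ and choose a cell that contains it. Outside $N_i$ we have $f_i\le C\zeta^{-2}f_*$. Applying (9) to $f_i$ therefore gives
$$\Big|\int_{N_i}f_i\,d\mu'-a_if_i(z_i)\Big|\le\Gamma\zeta^2 .$$
Finally, $f_i(z_i)\ge1/\Gamma$, and by (8) $f_i$ varies by at most $\Gamma\zeta$ on $N_i$. Dividing by $f_i(z_i)$ concludes the proof. □

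### 6.3. The convex step

**Lemma 6.** *Let $\beta$ and the input be rational. Let $\Omega$ be a union of $O(M^2)$ rational rectangles with sides at most $1$, containing the support of $\mu$. A measure feasible on $\Omega$ can be computed in time polynomial in $M$, $\log(1/\varepsilon)$ and the input length.*

*Proof.* Put $a(z)=M^3A\delta_z$, and add to $\Omega$ a dummy point with $a=0$. The vector $A\mu$ is a convex combination of the $a(z)$. Hence, for each $c$ with $\|c\|_1\le1$, some $z$ satisfies $\langle c,d-a(z)\rangle\le\varepsilon$.

A point with $\langle c,d-a(z)\rangle\le3\varepsilon/2$ can be found in polynomial time. Indeed, on each rectangle, Cauchy's estimates approximate this entire function of $z$ within $\varepsilon/10$ by a Taylor polynomial of degree $O(\log(M/\varepsilon))$. Polynomial inequalities in two real variables are decidable in time polynomial in their degree and bit size [20]. Bisection on the value and then on the coordinates gives the point.

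This is a separation oracle for the empty convex set
$$\{c:\ \|c\|_1\le1,\ \langle c,d-a(z)\rangle\ge2\varepsilon\ \text{ for all }z\}.$$
After polynomially many calls, the ellipsoid method [21] produces a finite set $\Omega_0$ such that the constraints indexed by $\Omega_0$, together with $\|c\|_1\le1$, admit no Euclidean ball of radius $\varepsilon M^{-6}$.

It follows that
$$\max_{\|c\|_1\le1}\ \min_{z\in\Omega_0}\ \langle c,d-a(z)\rangle\le3\varepsilon .$$
Otherwise such a ball would fit around $3c/4$, since $\|d-a(z)\|_2\le3M^4$. By linear programming duality, a convex combination of the $a(z)$, $z\in\Omega_0$, is within $3\varepsilon$ of $d$ in the sup norm. Solving this linear program with columns rounded to precision $\varepsilon/100$ gives (4). The same rounding is harmless in the separation step. □

### 6.4. Proofs of the theorems

*Proof of Theorem 1.* Property I($M$) holds with the empty list. Assume I($h$). Then $\mu$ itself is feasible, so step 1 has a solution $\mu'$.

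Consider step 2. A box that is left unchanged has side at most $6\zeta\le b(n_i+1)$, as I($h-1$) requires. If a box is replaced, then $\omega^{n_i+1}<6\omega^{T/8}$, so $h_i\ge T/16$. Lemma 4 then gives $\mu'(B_i)\ge1/(2M)$. The distance from the barycenter to $z_i$ is therefore at most
$$2Me_i\le\Gamma\omega^{2h_i}+2MF^{3/2}=o\big(b(n_i+1)\big),$$
where we used $n_i+1<h_i+2$ and $\Gamma\omega^{h_i-2}\to0$. Thus the new box contains $z_i$.

Consider step 3. By Lemma 5, every heavy atom is within sup-distance $3\zeta$ of a fluorophore of $S$. Conversely, for each $z_i\in S$, the set $N_i$ contains atoms of $\mu'$, and they are heavy. Heavy atoms near the same fluorophore are at most $6\zeta$ apart. By (E2), those near different fluorophores are more than $6\zeta$ apart. So exactly one box is added for each fluorophore of $S$, and it contains that fluorophore. Since $6\zeta\le b(1)$, property I($h-1$) holds.

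At the end of the sweep, I($0$) holds. Every fluorophore has a box, and its side is at most $F$, because $n_j\ge w$ and $\omega^w\le F$.

During polishing, Lemma 4(2) bounds the error of each barycenter by $\Gamma(b^2+\varepsilon)$. This is $o(\max(b^{3/2},b_*))$, so the boxes continue to contain their fluorophores. After $O(\log\log(1/\varepsilon))$ rounds we reach $b=b_*$, and $b_*^2\le\varepsilon$. The output error is then at most
$$\Gamma\varepsilon\le\varepsilon\exp((\log M)^{19}).$$

Lemma 6 bounds the cost of each round. The lengths $\zeta$, $b(n)$, $b$ and $b_*$ may be replaced by dyadic numbers within a factor of two, which changes only constants. The recentering errors are negligible compared with the new sides, so barycenters may be rounded to $O(\log(M/\varepsilon))$ bits. The total running time is therefore polynomial. □

*Proof of Theorem 2.* Use the variables $s=e^{\beta x}$, $t=e^{\beta y}$ and the weights $a_jg(z_j)$. After rescaling the pixels, the image is a polynomial map $\Phi$ of these $3k$ parameters. It lists the moments of degree at most $M-1$ in each of $s$ and $t$. At positive weights, the range of $d\Phi$ is spanned by the jet functionals at the atoms.

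If $3k>M^2$, the rank of $d\Phi$ is locally constant on an open set of full measure, and it is less than $3k$. The constant rank theorem gives part 2.

Now let $k\le(M-2)^2/3$. The square $\{0,\dots,M-2\}^2$ contains at least $k$ triples. By Lemma 2, for almost all positions, arbitrary jets at the $k$ atoms can be interpolated by a polynomial of degree at most $M-2$ in each variable. In particular, $\Phi$ is an immersion almost everywhere.

Let $Y$ be the image of $\Phi$, with zero weights allowed. It is semialgebraic of dimension $3k$. Remove the points where $Y$ is not a $C^1$ manifold of that dimension, and the images of the parameters where $d\Phi$ has rank less than $3k$. The removed set has dimension less than $3k$ [20], so almost every parameter is mapped outside it.

For such a parameter, any second representation of the same image has $k$ distinct atoms and positive weights. The two ranges of $d\Phi$ coincide, since both equal the tangent space of $Y$. Thus every polynomial of degree at most $M-1$ in each variable that has zero jets on the first support vanishes on the second.

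Suppose that $z'$ belongs to the second support but not to the first. Choose an affine function $L(s,t)$ that vanishes at $z'$ and at no point of the first support. Let $P$, of degree at most $M-2$ in each variable, interpolate the jets of $1/L$ on the first support. Then $1-LP$ has zero jets there and equals $1$ at $z'$, a contradiction.

The supports therefore coincide, and the interpolation property shows that the weights coincide too. Hence $\mu$ is the only admissible measure in (2) with zero residual. □
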